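# THE AUBIN PROPERTY OF NEWTON SEQUENCES BY ONE GRAVES ITERATION

Claude

*Autonomous unpublished manuscript*

Let $f$ act between Banach spaces, with $f(0)=0$ and with a derivative that is Lipschitz continuous around $0$ and surjective at $0$. Dontchev [4] proved that the set of bounded Newton sequences for $f(x)=y$, as a function of the starting point and of $y$, is Aubin continuous at the origin in the supremum norm. We give a short, self-contained proof under the same assumptions. It corrects all terms of a sequence simultaneously and inverts no derivative other than $\nabla f(0)$.

**Keywords:** Newton's method, Aubin property, Graves iteration, sequence space.

**AMS subject classification:** 65J15, 47H04, 49J53.

## 1 The Graves iteration

Throughout, $X$ and $Y$ are Banach spaces, products carry the maximum norm, and $B_a$ is the closed ball of radius $a$ about the origin of the space at hand. If a bounded linear operator $A:X\to Y$ is onto, the open mapping theorem provides $M>0$ such that for each $e\in Y$ some $d\in X$ satisfies

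$$Ad=e,\qquad \|d\|\le M\|e\|. \tag{1}$$

This fact and the mean value inequality are the only theorems we use without proof.

To solve an equation $F(z)=y$ in which $F-A$ has a small Lipschitz constant, Lyusternik [8] and Graves [6] apply (1) to the residual $e=y-F(z)$, replace $z$ by $z+d$, and repeat. The residuals then decrease geometrically. We carry out this argument in full in Section 3, with a whole Newton sequence as the unknown.

The property we seek is the following. A set-valued map $S$ between Banach spaces, with $0\in S(0)$, is *Aubin continuous at* $(0,0)$ when positive $a$, $b$ and $\lambda$ can be found such that

$$S(w)\cap B_a\subset S(w')+B_{\lambda\|w'-w\|}\qquad\text{for all } w,w'\in B_b.$$

## 2 The Newton method as a single equation

For a function $f$ from $X$ to $Y$, differentiable around $0$, put

$$h(p,q)=f(p)+\nabla f(p)(q-p).$$

A sequence $x=\{x_n\}_{n\ge1}$ is a *Newton sequence* with starting point $u$ and parameter $y$ if $h(x_{n-1},x_n)=y$ for all $n\ge1$, where $x_0=u$.

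Let $\mathcal X$ and $\mathcal Y$ be the Banach spaces of bounded sequences in $X$ and $Y$, with the supremum norm. We identify $y\in Y$ with the constant sequence $y,y,\dots$ and write

$$H(u,x)=\big(h(u,x_1),\,h(x_1,x_2),\,h(x_2,x_3),\dots\big).$$

The set of bounded Newton sequences is then

$$N(u,y)=\{x\in\mathcal X: H(u,x)=y\}.$$

An operator $A:X\to Y$ acts on sequences term by term. Choosing $d$ term by term, we see that *if (1) holds for $A:X\to Y$, it holds for $A:\mathcal X\to\mathcal Y$ with the same $M$.*

The Aubin continuity of $N$ is the main result of Dontchev [4, Theorem 3.1]. His proof has four ingredients:

- the surjectivity of all operators $\nabla f(p)$, $p$ near $0$, with a common constant;
- a convergence theorem, which shows that Newton sequences exist;
- a stability lemma for the solutions of one Newton step;
- a recursion carrying that lemma from each step to the next.

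The first of these, used in [4] without proof, is itself usually obtained by summing a geometric series of corrections. Our observation is that the same series, summed in $\mathcal X$ instead of $X$, proves the whole theorem. Of the four ingredients, only the calculus estimate behind the stability lemma has a separate counterpart below.

Related theorems for generalized equations were later obtained by Dontchev and Rockafellar [5] under strong regularity, by Aragón Artacho, Dontchev, Gaydu, Geoffroy and Veliov [2] under metric regularity, and by Cibulka, Dontchev and Kruger [3, Section 6.4] under strong subregularity. The closest is [2], which establishes a theorem of Lyusternik–Graves type for convergent Newton sequences. As far as we know, these proofs also proceed one Newton step at a time. We do not treat generalized equations here.

The device of regarding an entire orbit as the solution of one equation in a sequence space is borrowed from dynamical systems. It underlies Irwin's proof of the stable manifold theorem [7]; see also Abbondandolo and Majer [1].

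## 3 Aubin continuity of Newton sequences

**Theorem 3.1** *(Dontchev [4]). Let $f(0)=0$ and let $f$ have a Lipschitz continuous Fréchet derivative around $0$. Assume that $A=\nabla f(0)$ is onto, with $M$ as in (1). Then $N$ is Aubin continuous at $((0,0),0)$.*

*More precisely, for each $\theta\in(0,1)$ there are $a,b>0$ such that, whenever $(u,y),(u',y')\in B_b$ and $x\in N(u,y)\cap B_a$, some $x'\in N(u',y')$ satisfies*

$$\|x'-x\|\le\frac{M\|y'-y\|+\theta\|u'-u\|}{1-\theta}. \tag{2}$$

The smoothness of $f$ enters through a single estimate.

**Lemma 3.1** *Let $\nabla f$ have Lipschitz constant $L$ on $B_\varepsilon$ and let $A=\nabla f(0)$. Then $(p,q)\mapsto h(p,q)-Aq$ has Lipschitz constant $5L\varepsilon$ on $B_\varepsilon\times B_\varepsilon$.*

**Proof.** Write

$$h(p,q)-Aq=[f(p)-Ap]+[\nabla f(p)-A](q-p).$$

Since $\|\nabla f(p)-A\|\le L\varepsilon$, the first term has Lipschitz constant $L\varepsilon$. The two factors of the second term are bounded by $L\varepsilon$ and $2\varepsilon$ and have Lipschitz constants $L$ and $2$. Their product therefore has Lipschitz constant $4L\varepsilon$. $\square$

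**Proof of Theorem 3.1.** Take $L$ and $\varepsilon>0$ as in the lemma, with $5ML\varepsilon\le\theta$. The lemma, applied to each term, shows that $H$ maps $B_\varepsilon\times B_\varepsilon$ continuously into $\mathcal Y$ and that on this set

$$M\|H(v',z')-H(v,z)-A(z'-z)\|\le\theta\max\{\|v'-v\|,\|z'-z\|\}. \tag{3}$$

Let $a=\varepsilon/2$ and $b=(1-\theta)\varepsilon/(4M+4)$. For $u,u',y,y',x$ as in the statement, put

$$r=M\|y'-y\|+\theta\|u'-u\|,\qquad\text{so that}\quad \frac{r}{1-\theta}\le\frac\varepsilon2 .$$

Starting from $z^0=x$, use (1) in the sequence spaces to choose $z^{k+1}\in\mathcal X$ with

$$A(z^{k+1}-z^k)=y'-H(u',z^k),\qquad \|z^{k+1}-z^k\|\le M\|y'-H(u',z^k)\|. \tag{4}$$

We claim that at every stage

$$z^k\in B_\varepsilon\quad\text{and}\quad M\|y'-H(u',z^k)\|\le\theta^k r. \tag{5}$$

For $k=0$ this follows from (3), because $H(u,x)=y$. If (5) holds for $0,\dots,k$, then (4) gives $\|z^{k+1}-x\|\le(1+\theta+\dots+\theta^k)r\le\varepsilon/2$. Hence $z^{k+1}\in B_\varepsilon$, and by (4) and (3),

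$$M\|y'-H(u',z^{k+1})\|=M\|H(u',z^k)+A(z^{k+1}-z^k)-H(u',z^{k+1})\|\le\theta\|z^{k+1}-z^k\|\le\theta^{k+1}r.$$

This proves (5). Since $\|z^{k+1}-z^k\|\le\theta^kr$, the $z^k$ converge in $\mathcal X$ to some $x'\in B_\varepsilon$ with $\|x'-x\|\le r/(1-\theta)$, which is (2). Finally, (5) gives $H(u',x')=y'$, that is, $x'\in N(u',y')$. $\square$

The existence of Newton sequences is now a consequence: taking $u=0$, $y=0$ and $x=0$ shows that $N(u',y')\ne\emptyset$ for all $(u',y')\in B_b$. We close with two by-products of the construction, neither of which is needed for the theorem.

**Remark 3.1** The proof in [4] also shows that the influence of the starting point decays geometrically along the sequence. The same is true here. Make the choices in (4) term by term, and put $z_0^k=u'$ and $s_n^k=M\|y'-h(z^k_{n-1},z^k_n)\|$. Then $\|z_n^{k+1}-z_n^k\|\le s_n^k\le\theta^kr$. For $n\ge2$ we have $s_n^0=M\|y'-y\|$ and, by Lemma 3.1,

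$$s_n^{k+1}\le\theta\max\{s_{n-1}^k,s_n^k\}.$$

Thus $s_n^k\le\theta^kM\|y'-y\|$ whenever $k\le n-2$. Summing over $k$ gives

$$\|x_n'-x_n\|\le\frac{M\|y'-y\|+\theta^n\|u'-u\|}{1-\theta}\qquad(n\ge1).$$

For $\gamma\in(0,1)$ and $\theta=\gamma/(1+\gamma)$, the right side is at most $\frac{M}{1-\gamma}\|y'-y\|+\gamma^n\|u'-u\|$. This recovers the termwise estimate of [4].

**Remark 3.2** Theorem 3.1 remains true, with $3M$ in place of $M$ in (2), if $N(u,y)$ is replaced by the set of *convergent* Newton sequences, the class studied in [2]. Indeed, the convergent sequences form closed subspaces of $\mathcal X$ and $\mathcal Y$, and $H(u,\cdot)$ takes convergent sequences in $B_\varepsilon$ to convergent sequences. If $e_n\to e$, use (1) to solve $Ad=e$ and $Ad_n=e_n-e$. Then $\{d+d_n\}$ is a convergent preimage of $\{e_n\}$ of norm at most $3M\sup_n\|e_n\|$. So (1) holds on these subspaces with constant $3M$, and the proof applies unchanged. In particular, under the assumptions of Theorem 3.1, every $(u,y)$ near the origin admits a convergent Newton sequence in $B_\varepsilon$. Its limit $\bar x$ satisfies $f(\bar x)=h(\bar x,\bar x)=y$.
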